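# Adaptivity of Diffusion Models to Non-Differentiable Image Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimax theory for diffusion models on manifolds is motivated by images, but it assumes a smooth manifold. Images with sharp moving edges do not form one. We determine the minimax rate for such images and show that a diffusion model attains it up to logarithmic factors. The images have $M$ pixels per side and are generated by $d$ latent variables with an $\alpha$-smooth density bounded away from zero. Edges and intensities are analytic in space and $\beta$-smooth in the latent variables, with $\beta\ge\alpha+1$, and the edges move at non-zero speed. At each noise level, penalized score matching selects either a ReLU-attention transformer or the empirical denoiser. With exact minimization and a clipped continuous-time sampler, the 1-Wasserstein error from $n$ images is at most $n^{-\frac{\alpha+1/2}{2\alpha+d}}+n^{-\frac{\beta}{2d}}+M^{-1/2}$, up to a power of $\log(nM)$. The method needs no knowledge of $(d,\alpha,\beta)$, and the rate is minimax once $M\gtrsim n^{\beta/d}$. We also show that geometry alone cannot explain this rate. For a uniformly placed disc at resolution $M=n$, every rotation-equivariant estimator has error at least of order $n^{-1/4}$, which is the rate of the empirical distribution. The diffusion model achieves $n^{-1/2+\varepsilon}$ for every $\varepsilon>0$.

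## 1 Introduction

Diffusion models (Song et al., 2021b) learn to generate images from far fewer examples than the number of pixels would suggest. The usual explanation is the manifold hypothesis. Tang and Yang (2024) made it quantitative for an $\alpha$-smooth density on a $\beta$-smooth $d$-dimensional manifold with $\beta\ge2$ and positive reach. They showed that a diffusion model attains the minimax 1-Wasserstein rate $n^{-1/2}\vee n^{-\frac{\alpha+1}{2\alpha+d}}$ up to logarithms. For $\alpha>0$ and $d>2$ this beats the rate $n^{-1/d}$ obtained by memorizing the sample.

The simplest image families already violate these hypotheses. When a disc is shifted by $s$, its image changes on a region of area of order $s$, and so moves by $\sqrt s$ in $L^2$. The resulting manifold is nowhere differentiable (Donoho and Grimes, 2005; Wakin et al., 2005). It has no tangent spaces, and averaging nearby images gives a blurred image. Pixelation or blur restores smoothness only for displacements below one pixel. Local projections and polynomial charts, on which the existing proofs rest, are therefore unavailable. We ask: *can a diffusion model learn images with edges at the optimal rate, and if so, is the geometry of the data manifold the reason?*

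**Related works.** Oko et al. (2023) proved near-minimax rates for diffusion models on cubes and linear subspaces. Tang and Yang (2023) found the minimax rate on unknown smooth manifolds under Hölder adversarial losses. Azangulov et al. (2024), Zhang et al. (2026) and Fu et al. (2026) refine the manifold analysis of diffusion models, including its dependence on ambient dimension and curvature. Yakovlev and Puchkin (2025) treat noisy smooth images of a cube. All of these works require a differentiable parametrization of the data.

Without differentiability, Chakraborty et al. (2026) obtain rates governed by a Wasserstein dimension, as for the empirical distribution, and Mu et al. (2026) approximate scores on arbitrary compact sets. Kadkhodaie et al. (2024) and Kamb and Ganguli (2024) give evidence that the way an architecture uses the pixel grid drives generalization, but they do not give estimation rates. Recovering a single image with edges is a classical problem (Korostelev and Tsybakov, 1993). We know of no earlier minimax rate for the distribution of such images.

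**Our contributions.** Under the assumptions of Section 3.1, we prove three results.

1. One diffusion model, with no tuning to the unknown parameters, attains the rate of Tang and Yang (2023) with the loss exponent $\gamma$ replaced by $\gamma/2$. This holds for all $\gamma\in(0,2]$ at once, up to logarithms and the cost of misplacing an edge by one pixel (Theorem 1).
2. This rate is minimax at sufficiently high resolution (Theorem 2).
3. For any scene with a visible smooth edge that is curved in the sense of Assumption C, we bound from below the risk of all rotation-equivariant estimators at high resolution (Theorem 3). When the edge has full order $d$ and $\gamma<d$, none of them improves on the rate of memorization.

## 2 Diffusion Models and Score Estimation

### 2.1 Images with edges

Fix a spatial dimension $m\ge2$. A *scene* consists of edge functions $g_1,\dots,g_J$ and intensities $a_\omega\in[0,1]$, $\omega\in\{\pm1\}^J$, all defined on $[0,1]^d\times[0,1]^m$. The latent value $\theta$ produces the picture

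$$I_\theta(u)=a_{\omega(\theta,u)}(\theta,u),\qquad \omega(\theta,u)=\big(\operatorname{sgn}g_j(\theta,u)\big)_{j\le J},$$

where $\operatorname{sgn}0=1$. This allows several shaded objects, corners and occlusions.

Let $\mathbb U$ be the set of centers of the $D=M^m$ pixels of side $1/M$. The recorded image is $X_\theta(u)=\int I_\theta\,\mathrm d\mathsf P_u$ for $u\in\mathbb U$. The point-spread function $\mathsf P_u$ is any probability measure on $[0,1]^m$ supported within distance $L/M$ of $u$, and it need not be known. We observe i.i.d. images $x_1,\dots,x_n$ from $p_{\rm data}$, the law of $X_\theta$ when $\theta$ has density $f$.

Images lie in $\mathbb H=\mathbb R^{\mathbb U}$ with inner product $\langle x,x'\rangle=D^{-1}\sum_ux(u)x'(u)$. For $0<\gamma\le2$, the loss is

$$d_\gamma(\mu,\nu)=\inf\big\{\mathbb E\|X-X'\|^\gamma:\ X\sim\mu,\ X'\sim\nu\big\}.$$

Thus $d_1=W_1$ and $d_2=W_2^2$. For $\gamma\le1$, duality identifies $d_\gamma$ with the adversarial loss of Tang and Yang (2024). Throughout, $n,M\ge2$ and $\ell=\log(nD)$.

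### 2.2 Forward and backward diffusion

We index the Ornstein–Uhlenbeck forward process $\overrightarrow X_t$ by its signal-to-noise ratio $\lambda=(e^{2t}-1)^{-1}$ and set $Z_\lambda=\lambda e^t\overrightarrow X_t$ (see Montanari, 2023). Then $Z_\lambda=\lambda X+W_\lambda$, where $X\sim p_{\rm data}$ and $W$ is an independent standard Brownian motion in $\mathbb H$.

For a law $\mu$ with bounded support, define its denoiser

$$\phi_\mu(z,\lambda)=\frac{\int x\,e^{\langle z,x\rangle-\lambda\|x\|^2/2}\,\mu(\mathrm dx)}{\int e^{\langle z,x\rangle-\lambda\|x\|^2/2}\,\mu(\mathrm dx)},\qquad\phi^*=\phi_{p_{\rm data}}.\tag{1}$$

The score equals $(e^{-t}\phi^*(\lambda e^tx,\lambda)-x)/(1-e^{-2t})$, so estimating it amounts to estimating $\phi^*$. The backward diffusion becomes

$$\mathrm dZ_\lambda=\phi^*(Z_\lambda,\lambda)\,\mathrm d\lambda+\mathrm dB_\lambda,\qquad Z_0=0,\tag{2}$$

where $B$ is a Brownian motion for the filtration of $Z$.

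Let $K=\lfloor\log_2M\rfloor$, $\mathcal I_1=[0,2]$, and $\mathcal I_k=(2^{k-1},2^k]$ for $2\le k\le K$. Given estimates $\widehat\phi_k$, we run (2) with drift $\widehat\phi_k$ on $\mathcal I_k$. Let $\bar x_k$ be the average of $\widehat\phi_k(Z_\lambda,\lambda)$ over $\mathcal I_k$. Set $y_1=\bar x_1$, and let $y_k$ be the projection of $\bar x_k$ onto the ball with center $y_{k-1}$ and radius $\rho_k=\ell\,2^{-k/2}$. The estimator $\widehat p$ is the law of $y_K$. The projections keep a late error from undoing earlier progress.

### 2.3 Score estimation

**Definition (Transformer class).** Choose integers $q,N\ge1$. Each pixel $u$ has a token with initial state $(1,0,\lambda,z(u),u,0_q)$. Each cell center $v$ of the grid of mesh $1/N$ in $[0,1]^q$ has a *register* token with initial state $(0,1,\lambda,0,0_m,v)$. A layer either applies one map $w\mapsto Aw+b$ or $w\mapsto\mathrm{ReLU}(Aw+b)$ to every token, or applies ReLU attention (Bai et al., 2023):

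$$w_i\mapsto w_i+\sum_{\text{heads}}\frac1{D+N^q}\sum_j\mathrm{ReLU}\big((\mathsf Qw_i)^\top\mathsf Kw_j\big)\,\mathsf Vw_j.$$

The output $\phi(z,\lambda)(u)$ is the first coordinate of token $u$, clipped to $[0,1]$. All weights are rational.

A transformer is described by a list of integers: $q$, $N$, the layer types and sizes, and the position, numerator and denominator of each non-zero weight. Encode the length of the list and its entries with a prefix code that uses $O(\log(2+|i|))$ bits for the integer $i$. Let $\mathrm{pen}(\phi)$ be one plus the total number of bits.

We add one further candidate, with $\mathrm{pen}=1$. It is the denoiser (1) of the empirical distribution of $x_1,\dots,x_{n_1}$, where $n_1=\lfloor n/2\rfloor$. Kraft's inequality gives $\sum_\phi e^{-\mathrm{pen}(\phi)}\le1$. Among all candidates we take

$$\widehat\phi_k\in\arg\min_\phi\Big\{\sum_{i>n_1}\mathcal L_k(\phi;x_i)+2\,\mathrm{pen}(\phi)\Big\},\qquad\mathcal L_k(\phi;x)=\frac12\int_{\mathcal I_k}\mathbb E\|\phi(\lambda x+W_\lambda,\lambda)-x\|^2\,\mathrm d\lambda.\tag{3}$$

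Here $\mathcal L_k$ is the denoising score matching loss. The minimum is attained because only finitely many candidates have penalty below any given level.

## 3 Main Results

We write $\lesssim$ for inequalities up to constants independent of $n$ and $M$. The notation $\widetilde{\mathcal O}$ also hides a fixed power of $\ell$.

### 3.1 Assumptions

**Assumption A (Regularity of the scene).** Each $F\in\{g_j,a_\omega\}$ extends holomorphically in $u$ to the complex $1/L$-neighborhood of $[0,1]^m$, and $\|F(\cdot,u)\|_{C^\beta}\le L$ on that neighborhood, where $\beta>1$. At real points where $|g_j|\le1/L$, both $|\nabla_ug_j|$ and $|\nabla_\theta g_j|$ are at least $1/L$.

The last condition says that edges are regular and move with the latent variables. The map $\theta\mapsto I_\theta$ need not be injective, and different edges may cross or touch.

**Assumption B (Regularity of the latent density).** We have $f\ge1/L$ and $\|f\|_{C^\alpha}\le L$, where $0<\alpha\le\beta-1$.

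For given point-spread functions, let $\mathcal P$ be the class of laws satisfying A and B. The next assumption is used only for Theorem 3.

**Assumption C (A curved edge of order $d_0$).** There is an interior point $(\theta^0,u^0)$ near which the scene functions are $C^\infty$, at which $g_1$ is the only vanishing edge function, and at which the intensities on the two sides of this edge differ. Moreover, for some $d_0\ge1$ coordinates $t$ of $\theta$ and $d_0$ coordinates $y$ of $u$,

$$\det\begin{pmatrix}0&\nabla_yg_1^\top\\\nabla_tg_1&\nabla^2_{ty}g_1\end{pmatrix}\ne0\quad\text{at }(\theta^0,u^0).$$

This is the rotational curvature condition of harmonic analysis. A randomly centered ball, given by $g_1=1/16-|u-\theta|^2$ with intensities $1$ and $0$, satisfies A for every $\beta$ and C with $d_0=d=m$.

### 3.2 The diffusion model is minimax optimal

Define

$$r_n(\gamma)=n^{-\frac12}\vee n^{-\frac{\alpha+\gamma/2}{2\alpha+d}}\vee n^{-\frac{\beta\gamma}{2d}}.$$

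**Theorem 1 (Upper bound).** *For every $\gamma\in(0,2]$ there is a constant $C$, depending only on $(d,m,J,L,\alpha,\beta,\gamma)$, such that for all $n,M\ge2$,*

$$\sup_{p_{\rm data}\in\mathcal P}\mathbb E\,d_\gamma(\widehat p,p_{\rm data})\le C\ell^C\big(r_n(\gamma)+M^{-\gamma/2}\big).$$

**Theorem 2 (Lower bound).** *Let $\gamma\in(0,2]$, and let $L$ exceed a constant depending on $(d,m,\alpha,\beta)$. There are $c,C>0$ such that for all $n,M\ge2$,*

$$\inf_{\check p}\sup_{p_{\rm data}\in\mathcal P}\mathbb E\,d_\gamma(\check p,p_{\rm data})\ge c\,r_n(\gamma)-CM^{-\gamma/2}.$$

All infima are over possibly randomized estimators. The two bounds match up to a power of $\ell$ once $M\ge C'n^{\beta/d}$. The estimator $\widehat p$ uses none of $d,J,L,\alpha,\beta,\gamma$.

For comparison, the empirical distribution has error $\lesssim n^{-\gamma/(2d)}+M^{-\gamma/2}$ when $\gamma<d$, by Lemma A.1 and Theorem 1 of Fournier and Guillin (2015). In this range $r_n(\gamma)$ is polynomially smaller than $n^{-\gamma/(2d)}$.

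The rate $r_n(\gamma)$ is the smooth-manifold minimax rate for the loss $d_{\gamma/2}$. So the $W_1$ problem for images falls in the regime of small exponents, where learning the support can dominate. In that regime the bound of Tang and Yang (2024) has $2\alpha+d$ in place of $d$ in the support term, a loss they suspected to come from isotropic noise. No such loss occurs here.

### 3.3 Geometry alone does not explain the rate

Call an estimator *rotation-equivariant* if $\check p(Ux_1,\dots,Ux_n)$ has the same law as $U_\#\check p(x_1,\dots,x_n)$ for every orthogonal map $U$ of $\mathbb H$. Examples include radial kernel estimators and manifold fitting by local principal components. Fully connected networks trained by gradient descent from isotropic initial weights also have this symmetry.

**Theorem 3 (Rotation-equivariant estimators).** *Fix a scene and a density satisfying A, B and C, and let $\gamma\in(0,2]$. There are $c,C>0$ such that, whenever $M\ge Cn^{1/d_0}$,*

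$$\inf_{\check p}\ \sup_{U\text{ orthogonal}}\ \mathbb E_{x_i\sim U_\#p_{\rm data}}\,d_\gamma(\check p,U_\#p_{\rm data})\ge c\,n^{-\frac{\gamma}{2d_0}}.$$

*In particular, every rotation-equivariant estimator has at least this risk at $p_{\rm data}$ itself.*

Dimension, reach, curvature and density smoothness are unchanged by rotations. A risk bound that depends on the target only through such quantities holds on the whole orbit, so it cannot be faster than $n^{-\gamma/(2d_0)}$. When $d_0=d>\gamma$, this is the rate of memorization. Since $d_0\le m$, for $d>m$ the theorem gives a separation only when the smoothness is large enough.

Taking $\alpha$ and $\beta$ large in Theorem 1 gives the following.

**Corollary 1.** *Let $m=2$ and $M=n$. Suppose A and B hold for all $\alpha$ and $\beta\ge\alpha+1$, with $L$ depending on them, and C holds with $d_0=2$. The uniformly placed disc is an example. Then $\mathbb E\,W_1(\widehat p,p_{\rm data})\lesssim n^{-1/2+\varepsilon}$ for every $\varepsilon>0$. For large $n$, every rotation-equivariant estimator has risk at least $cn^{-1/4}$.*

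## 4 Technical Highlights

Let $\mu^\lambda$ be the law of $\lambda X+W_\lambda$ when $X\sim\mu$. Put $h=n^{-1/(2\alpha+d)}$, and define the excess risk

$$\mathcal E_k(\phi)=\frac12\int_{\mathcal I_k}\mathbb E\|(\phi-\phi^*)(Z_\lambda,\lambda)\|^2\,\mathrm d\lambda.$$

**Edge errors count only at second order.** Misplacing every edge by $\delta$ moves an image by $\sqrt\delta$. At level $\lambda=1/s$, the usual coupling therefore bounds the KL divergence by $\delta/s$, which is too weak for Theorem 1. We obtain $(\delta/s)^2$. As $\theta$ varies over a cube of side $s$, the misplaced strip sweeps across the pixels, and each pixel is wrong only with probability $\delta/s$. The next lemma turns this into a divergence bound. Write $\|x\|_1=D^{-1}\sum_u|x(u)|$.

**Lemma 1.** *Let $\mu,\nu$ be supported on a convex set $\mathcal K\subset[-A,A]^{\mathbb U}$ with $\lambda\operatorname{diam}(\mathcal K)^2\le A$.*

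*(a) For any coupling $(X,X')$ of $\mu$ and $\nu$, the function $\pi(u)=\mathbb E|X(u)-X'(u)|$ satisfies*

$$\mathrm{KL}(\mu^\lambda\|\nu^\lambda)\le C_A\big(\lambda\|\pi\|^2+\lambda^2\|\pi\|_1^2\big).$$

*(b) If $\nu$ is the empirical distribution of $n'$ independent draws from $\mu$, then $\mathbb E\,\mathrm{KL}(\mu^\lambda\|\nu^\lambda)\le C_A/n'$.*

Part (b) plays the role of the kernel density bound in Lemma 1 of Tang and Yang (2024), with a constant free of $D$.

**Attention replaces projection onto the manifold.** An edge is the sign of a smooth function of $(\theta,u)$. That function is nearly an inner product between features of $\theta$ and features of $u$. Thresholding such an inner product is what ReLU attention does. Four attention layers then evaluate (1), with the registers as quadrature nodes that need no weights of their own.

**Lemma 2.** *Assume A and B. Let $k\le K$, $s=2^{-k}$ and $1/M\le\delta\le s$. There is a transformer $\phi$ with*

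$$\mathrm{pen}(\phi)=\widetilde{\mathcal O}\big(\delta^{-d/\beta}+h^{-d}\big),\qquad\mathcal E_k(\phi)\lesssim(\delta/s)^2+h^{2\alpha}.$$

**Dimension-free estimation.** The loss (3) is an averaged negative log-likelihood of paths (Song et al., 2021a). The penalized likelihood argument of Barron and Cover (1991) and Zhang (2006) therefore bounds a Hellinger distance between path laws, with no dependence on $D$. We pass to $d_\gamma$ by adapting the dyadic replacement argument of Oko et al. (2023).

**The span of the sample is too small.** An equivariant estimator cannot locate directions orthogonal to its data, an idea used in supervised learning by Ng (2004) and Li et al. (2021). We show that every $n$-dimensional subspace misses the images by at least order $n^{-1/(2d_0)}$ on average. The derivative of an image in $\theta$ contains a measure on its edge, and curvature makes integration against these measures a smoothing operator.

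## 5 Discussion

For images with moving edges, diffusion models can adapt optimally to the latent structure even though the image manifold is not differentiable. In the setting of Corollary 1, this is impossible without using the pixel coordinates.

The results are statistical. They assume a global minimizer of (3) and continuous-time sampling, and the transformer in Lemma 2 uses $(nM)^d$ registers. We do not determine the rate for edges of finite spatial smoothness, for static edges, or below the one-pixel error $M^{-\gamma/2}$.

# Supplementary Materials

**Notation.** Write $p=p_{\rm data}$. We identify $\mathbb H$ isometrically with the functions in $L^2([0,1]^m)$ that are constant on pixels. Constants $c,C$ may change from line to line.

We use two standard facts. For $\mu$ with bounded support, Girsanov's theorem and the sufficiency of $Z_\lambda$ give

$$\mathcal E_k(\phi_\mu)\le\frac12\int_0^{\lambda}\mathbb E\|(\phi_\mu-\phi^*)(Z_{\lambda'},\lambda')\|^2\,\mathrm d\lambda'=\mathrm{KL}(p^\lambda\|\mu^\lambda),\qquad\lambda=2^k.\tag{4}$$

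The identity is due to Verdú (2010); Gao and Jiao (2026) use a similar comparison for score approximation. For mixtures, the chain rule gives

$$\mathrm{KL}\Big(\sum_Qw_Q\mu_Q\,\Big\|\,\sum_Qw'_Q\nu_Q\Big)\le\sum_Q\frac{(w_Q-w'_Q)^2}{w'_Q}+\sum_Qw_Q\,\mathrm{KL}(\mu_Q\|\nu_Q).\tag{5}$$

## A Regularity of the Image Manifold

**Lemma A.1.** *Under Assumption A, the following hold for all $j$ and $\delta>0$.*

1. *For every $u$ and every cube $Q\subset[0,1]^d$ of side $s$, the set $\{\theta\in Q:|g_j(\theta,u)|\le\delta\}$ has volume at most $C\delta s^{d-1}$.*
2. *For every $\theta$, the set $\{u:|g_j(\theta,u)|\le\delta\}$ has volume at most $C\delta$. It contains at most a fraction $C(\delta+1/M)$ of the pixel centers.*
3. *We have $\|I_\theta-I_{\theta'}\|^2\le C|\theta-\theta'|$ and $\|X_\theta-I_\theta\|^2\le C/M$. Hence $\|X_\theta-X_{\theta'}\|^2\le C(|\theta-\theta'|+1/M)$.*

*Proof.* For part 1 we may assume $\delta\le1/L$. The gradient $\nabla_\theta g_j$ is uniformly Hölder continuous. Split $Q$ into a bounded number of small cubes. On each small cube that meets the set, some partial derivative is at least $1/(2L\sqrt d)$ in absolute value throughout. Every line in that direction meets the set, within the small cube, in length at most $C\delta$. Fubini's theorem gives the claim.

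Cauchy's estimates bound the second derivatives in $u$, so the same argument gives the volume bound in part 2. If a pixel center has $|g_j|\le\delta$, then the whole pixel has $|g_j|\le\delta+C/M$. This gives the pixel count.

Outside $\{u:\min_j|g_j(\theta,u)|\le C|\theta-\theta'|\}$, the signs at $\theta$ and $\theta'$ agree, so $|I_\theta-I_{\theta'}|\le C|\theta-\theta'|$. Likewise $|X_\theta-I_\theta|\le C/M$ outside $\{u:\min_j|g_j(\theta,u)|\le C/M\}$. Part 3 now follows from part 2. ∎

## B Proofs of Main Results

### B.1 Proof of Theorem 1

Let $\mathbb P$ be the law of the true process (2). For a candidate $\phi$, define

$$\Lambda_k(\phi)=\exp\Big(\int_{\mathcal I_k}\langle\phi-\phi^*,\mathrm dB\rangle-\frac12\int_{\mathcal I_k}\|\phi-\phi^*\|^2\,\mathrm d\lambda\Big),\qquad H_k^2(\phi)=1-\mathbb E_{\mathbb P}\sqrt{\Lambda_k(\phi)}.$$

Write $\widehat H_k=H_k(\widehat\phi_k)\in[0,1]$. The next three lemmas are proved in Appendix D.

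**Lemma B.1.** $\displaystyle\mathbb E\big[\widehat H_k^2\,\big|\,x_1,\dots,x_{n_1}\big]\le\inf_\phi\Big\{\frac12\mathcal E_k(\phi)+\frac{2\,\mathrm{pen}(\phi)}n\Big\}.$

**Lemma B.2.** *Under A,* $\displaystyle d_\gamma(\widehat p,p)\lesssim\ell^3\Big(M^{-\gamma/2}+\frac1n+\sum_{k\le K}2^{-k\gamma/2}\widehat H_k\Big).$

**Lemma B.3.** *Under A and B,* $\mathbb E\widehat H_k^2\lesssim2^{kd}\ell/n$.

By Lemma B.2 and $K\lesssim\ell$, it suffices to show that

$$s^{\gamma/2}\,\mathbb E\widehat H_k=\widetilde{\mathcal O}\big(r_n(\gamma)+M^{-\gamma/2}\big)\quad\text{for each }s=2^{-k}\ge1/M.$$

Put $s_0=n^{-\beta/d}\le h$, and note that $h^{-d}/n=h^{2\alpha}$.

*Case 1: $s\ge h$.* Lemma B.3 gives the bound $\widetilde{\mathcal O}(s^{(\gamma-d)/2}n^{-1/2})$. A power of $s$ is largest at an endpoint of $[h,1]$. The two endpoint values are $h^{\alpha+\gamma/2}$ and $n^{-1/2}$.

*Case 2: $s_0\le s<h$.* Let $\delta_s=(s^2/n)^{\beta/(2\beta+d)}$. Then

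$$\frac{\delta_s^{-d/\beta}}n=\Big(\frac{\delta_s}s\Big)^2,\qquad\frac{\delta_s}s=\Big(\frac{s_0}s\Big)^{\frac d{2\beta+d}}\le1.$$

Apply Lemma B.1 and Lemma 2 with $\delta=\delta_s\vee M^{-1}$. This gives

$$s^{\gamma/2}\,\mathbb E\widehat H_k=\widetilde{\mathcal O}\Big(s^{\gamma/2}h^\alpha+\frac{s^{\gamma/2-1}}M+s^{\gamma/2}\Big(\frac{s_0}s\Big)^{\frac d{2\beta+d}}\Big).$$

The first term is at most $h^{\alpha+\gamma/2}$. The second is at most $M^{-\gamma/2}$, because $s\ge1/M$ and $\gamma\le2$. The third is a power of $s$. At $s=s_0$ it equals $s_0^{\gamma/2}$. At $s=h$ it equals $h^{\gamma/2+\alpha'}$, where

$$\alpha'=\frac{\beta(2\alpha+d)-d}{2\beta+d}\ge\alpha\quad\text{because }\beta\ge\alpha+1.$$

*Case 3: $s<s_0$.* Since $\widehat H_k\le1$, the term is at most $s_0^{\gamma/2}=n^{-\beta\gamma/(2d)}$. ∎

### B.2 Proof of Theorem 2

*Reduction to a latent problem.* Put $\kappa=\gamma/2\le1$. For $\xi=(\theta,w)\in\Xi=[0,1]^d\times[-1,1]$, let

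$$b_\xi(x)=\frac12+\frac1{4(d+1)}\Big(\sum_{i=1}^d\theta_ix^{i-1}+wx^d\Big).$$

Let $Y_\xi$ be the recorded image of the picture $\mathbf 1\{u_2\le b_\xi(u_1)\}$. It is within $CM^{-1/2}$ of that picture in $L^2$. The squared distance between two such pictures is $\int_0^1|b_\xi-b_{\xi'}|\asymp|\xi-\xi'|$, by the equivalence of norms on polynomials of degree $d$.

Let $T(x)$ minimize $\|x-Y_\xi\|$ over a finite $1/M$-net of $\Xi$. The triangle inequality gives

$$|T(x)-\xi|\lesssim\|x-Y_\xi\|^2+1/M\quad\text{for all }x\in\mathbb H,\ \xi\in\Xi.\tag{6}$$

Suppose $\|\psi\|_{C^\beta}\le1/2$. Take every $g_j$ equal to $b_{(\theta,\psi(\theta))}(u_1)-u_2$, and let $a_\omega=\mathbf 1\{\omega_1=1\}$. This scene satisfies A for large $L$, since $\partial_{u_2}g_j=-1$ and $\partial_{\theta_1}g_j\ge1/(8(d+1))$.

Let $\mu$ be the law of $(\theta,\psi(\theta))$, and let $\mathcal T$ be the optimal transport cost on $\Xi$ for $|\xi-\xi'|^\kappa$. By (6),

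$$\mathcal T(T_\#\check p,\mu)\lesssim d_\gamma(\check p,p)+M^{-\kappa}.$$

It remains to show that estimating $\mu$ from $n$ direct observations has $\mathcal T$-risk at least $c\,r_n(\gamma)$.

*Assouad's argument.* Split $[0,1]^d$ into cubes $Q$ of side $t$. Fix a non-zero $\chi\in C_c^\infty((0,1)^d)$ with $\int\chi=0$ and $|\chi|\le1$, and let $\chi_Q$ be its rescaled copy on $Q$. We construct laws $\mu_\sigma$, indexed by signs $(\sigma_Q)$, and functions $\zeta_Q$ supported over $Q$. For some $\eta,\Delta>0$ they will have three properties:

- $|\zeta_Q|\le\eta^\kappa$ and $\mathrm{Lip}(\zeta_Q)\le C\eta^{\kappa-1}$;
- $\int\zeta_Q\,\mathrm d\mu_\sigma=\sigma_Q\Delta t^d$;
- changing one sign changes $\mu_\sigma^{\otimes n}$ by at most $1/2$ in total variation.

The first property makes every signed sum of the $\zeta_Q$ $\kappa$-Hölder with a bounded constant. Hence, for every law $\nu$,

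$$\mathcal T(\nu,\mu_\sigma)\gtrsim\sum_Q\Big|\int\zeta_Q\,\mathrm d\nu-\sigma_Q\Delta t^d\Big|.$$

For any estimator $\nu$ and uniformly random $\sigma$, the third property gives each summand an expectation of at least $\Delta t^d/2$. So the risk is at least $c\Delta$.

*Density perturbations.* Take $\psi=0$ and $f=1+a\sum_Q\sigma_Q\chi_Q$ with $a=c(nt^d)^{-1/2}$. Take $\eta=t$ and $\zeta_Q=t^\kappa\chi_Q(\theta)$. For $t=1$ and for $t=1/\lceil1/h\rceil$ we have $a\le Cct^\alpha$, so B holds when $c$ is small. Neighboring product laws have KL divergence at most $8na^2t^d=8c^2$, and Pinsker's inequality gives the third property. Here $\Delta\asymp at^\kappa$. The two choices of $t$ give $n^{-1/2}$ and $h^{\alpha+\kappa}$.

*Shape perturbations.* Take $f=1$, $t=1/\lceil(2n)^{1/d}\rceil$, $\eta=ct^\beta$ and $\psi=\eta\sum_Q\sigma_Q\chi_Q$. Let

$$\zeta_Q(\theta,w)=\eta^\kappa\chi_Q(\theta)\max\{-1,\min\{1,w/\eta\}\}.$$

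Neighboring product laws differ by at most $nt^d\le1/2$ in total variation. Here $\Delta\asymp\eta^\kappa\asymp n^{-\beta\kappa/d}$. ∎

### B.3 Proof of Theorem 3

The following lemma is proved in Appendix D.

**Lemma B.4.** *Under A and C there is $c>0$ such that, for all $n\ge1$ and every subspace $V\subset L^2([0,1]^m)$ of dimension at most $n$,*

$$\int\operatorname{dist}(I_\theta,V)^\gamma\,\mathrm d\theta\ge cn^{-\gamma/(2d_0)}.$$

Draw $U$ from Haar measure, write $x_i=UX_{\theta_i}$, and let $V=\operatorname{span}(X_{\theta_1},\dots,X_{\theta_n})$. Since $d_0\le m$, the condition on $M$ ensures $D\ge2n$.

Draw $Y$ from the estimator $\check p$. Conditionally on the $\theta_i$, on $U|_V$ and on $Y$, the law of $U$ is invariant under right multiplication by orthogonal maps that fix $V$ pointwise. Therefore the direction $e$ of the $V^\perp$-component of $U^{-1}Y$ is uniform on the unit sphere of $V^\perp$. If that component vanishes, put $e=0$.

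Let $S=\sup_\theta|\langle e,X_\theta\rangle|$. Projecting onto the orthogonal complement of $V+\mathbb Re$ gives, for every $\theta$,

$$\|Y-UX_\theta\|\ge\operatorname{dist}(X_\theta,V)-S\ge\operatorname{dist}(I_\theta,V)-S-CM^{-1/2}.\tag{7}$$

By Lemma A.1, the images have a $CM^{-1/2}$-net of size $M^d$, and they have norm at most one. Coordinates of a uniform unit vector in $V^\perp$ are sub-Gaussian with variance proxy $C/D$. Hence $\mathbb ES^2\lesssim1/M+(\log M)/D\lesssim1/M$.

The variable $S$ does not depend on $\theta$, so its law is the same under every coupling of $\check p$ and $U_\#p$. Using (7) and Lemma B.4,

$$\mathbb E\,d_\gamma(\check p,U_\#p)\ge\frac13\,\mathbb E\int\operatorname{dist}(I_\theta,V)^\gamma f(\theta)\,\mathrm d\theta-CM^{-\gamma/2}\ge cn^{-\gamma/(2d_0)}-CM^{-\gamma/2}.$$

The last term is absorbed when $M/n^{1/d_0}$ exceeds a large constant. An equivariant estimator has the same risk for every $U$, which gives the second claim. ∎

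## C Proof of Lemma 2

We use two known results on ReLU networks.

**(N1)** A function with bounded $C^b([0,1]^d)$ norm can be approximated uniformly within $\varepsilon\le1$ by a network of depth $O(\log(2/\varepsilon))$ with $O(\varepsilon^{-d/b}\log(2/\varepsilon))$ non-zero weights, all bounded by one (Schmidt-Hieber, 2020, Theorem 5).

**(N2)** Consider the product of $O(\ell)$ numbers bounded by $e^{O(\ell)}$, the reciprocal on $[1/2,e^{O(\ell)}]$, and the exponential on $(-\infty,2]$. For any fixed $C$, each can be approximated within $e^{-C\ell}$ by a network with $\ell^{O(1)}$ layers and non-zero weights, the weights being bounded by $\exp(\ell^{O(1)})$ (Oko et al., 2023, Lemmas F.6, F.7 and F.12).

### C.1 A surrogate scene

Take $q=d$ and $N=nM$. Let $v(\theta)$ be the register whose cell contains $\theta$.

Expand each $F\in\{g_j,a_\omega\}$ in tensor Chebyshev polynomials on $[0,1]^m$, as $F=\sum_\iota F_\iota(\theta)T_\iota(u)$. The integral formula for the coefficients gives $\|F_\iota\|_{C^\beta}\le C$. Holomorphy gives $|F_\iota|\le Ce^{-c|\iota|}$. Truncate at degree $C\ell$, and apply (N1) to each retained coefficient with accuracy $\delta/(C\ell+1)^m$. This yields

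$$\widetilde F(v,u)=\sum_\iota\widetilde F_\iota(v)T_\iota(u),\qquad|\widetilde F(v(\theta),u)-F(\theta,u)|\le C\delta.\tag{8}$$

The networks $\widetilde F_\iota$ have $\widetilde{\mathcal O}(\delta^{-d/\beta})$ weights in total.

Next we move the edges off the grid. Put $\tau=\delta/(2DN^d)$ and consider the $DN^d+1$ shifts $0,2\tau,\dots,\delta$. For each register–pixel pair, at most one of these shifts brings $\widetilde g_j(v,u)$ into $(-\tau,\tau)$. After adding a suitable shift to each $\widetilde g_j$, (8) still holds and

$$|\widetilde g_j(v,u)|\ge\tau\quad\text{for all registers }v\text{ and pixels }u.\tag{9}$$

Define $\widetilde X_v(u)=\widetilde a_{\widetilde\omega}(v,u)$, where $\widetilde\omega=(\operatorname{sgn}\widetilde g_j(v,u))_j$.

By (N1), a network $\widetilde\psi$ with $\widetilde{\mathcal O}(h^{-d})$ weights approximates $\log f$ within $h^\alpha$. Let $\widetilde f$ be the density proportional to $e^{\widetilde\psi(v(\theta))}$. Since $N^{-(\alpha\wedge1)}\le h^\alpha$, we have $|\log(\widetilde f/f)|\lesssim h^\alpha$. Let $\widetilde p$ be the law of $\widetilde X_{v(\theta)}$ when $\theta\sim\widetilde f$.

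### C.2 The surrogate is accurate

Split $[0,1]^d$ into cubes $Q$ of side $s$ with centers $\theta_Q$. For a large constant $C_1$, let

$$A_Q=\{u\in\mathbb U:\min_j|g_j(\theta_Q,u)|\le C_1s\}.$$

By Lemma A.1 and $s\ge1/M$, the set $A_Q$ contains a fraction $O(s)$ of the pixels. For $u\notin A_Q$ and $\theta\in Q$, every sign that enters $X_\theta(u)$ or $\widetilde X_{v(\theta)}(u)$ equals the corresponding sign at $(\theta_Q,u)$. So all these images agree within $O(s)$ outside $A_Q$, and they are bounded everywhere. Their convex hull therefore has squared diameter $O(s)$.

Couple $\theta\sim f(\cdot\mid Q)$ and $\theta'\sim\widetilde f(\cdot\mid Q)$ so that they differ with probability $O(h^\alpha)$. By (8) and $\delta\ge1/M$, we have $|X_\theta(u)-\widetilde X_{v(\theta)}(u)|\lesssim\delta$ unless $\min_j|g_j(\theta,u)|\le C\delta$. This exception has probability $O(\delta/s)$ by Lemma A.1, and it cannot occur for $u\notin A_Q$. With $\varepsilon=\delta/s+h^\alpha$, it follows that

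$$\pi(u)=\mathbb E|X_\theta(u)-\widetilde X_{v(\theta')}(u)|\lesssim\varepsilon\big(\mathbf 1_{A_Q}(u)+s\big).$$

Thus $\|\pi\|^2\lesssim\varepsilon^2s$ and $\|\pi\|_1\lesssim\varepsilon s$. Lemma 1(a) with $\lambda=1/s$ bounds the divergence within each cube by $C\varepsilon^2$. The masses of each cube under $f$ and $\widetilde f$ have log-ratio $O(h^\alpha)$. By (4) and (5),

$$\mathcal E_k(\phi_{\widetilde p})\lesssim(\delta/s)^2+h^{2\alpha}.\tag{10}$$

### C.3 A transformer computes the surrogate denoiser

By (1),

$$\phi_{\widetilde p}(z,\lambda)=\frac{\sum_ve^{E_v}\widetilde X_v}{\sum_ve^{E_v}},\qquad E_v=\langle z,\widetilde X_v\rangle-\frac\lambda2\|\widetilde X_v\|^2+\widetilde\psi(v).$$

Call $G(v,u)$ *separable* if $G=\sum_\iota G_\iota(v)u^\iota$, where the monomials have degree $O(\ell)$ and each $G_\iota$ is a polynomial of bounded degree in the features $\widetilde F_{\iota'}(v)$, with coefficients bounded by $e^{O(\ell)}$. Each $\widetilde F$ is separable. So are sums and products of boundedly many separable functions.

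For $S\subset\{1,\dots,J\}$, put $\widetilde g_S=\prod_{j\in S}\widetilde g_j$. Every function on $\{\pm1\}^J$ is a linear combination of the products $\prod_{j\in S}\omega_j$. Hence there are separable $b_S$ and $b'_S$ with

$$\widetilde X_v(u)=\sum_S\operatorname{sgn}(\widetilde g_S)\,b_S,\qquad\widetilde X_v(u)^2=\sum_S\operatorname{sgn}(\widetilde g_S)\,b'_S.\tag{11}$$

The number $x=2\tau^{-J}\widetilde g_S(v,u)$ is an inner product between a vector computed at $v$ and a vector computed at $u$. By (9) we have $|x|\ge2$, so

$$\operatorname{sgn}(\widetilde g_S)=\mathrm{ReLU}(x+1)-\mathrm{ReLU}(x-1)-\mathrm{ReLU}(1).$$

Three heads therefore give each register the sum $\sum_u\operatorname{sgn}(\widetilde g_S(v,u))\,w(u)$, for any value $w$ stored on pixel tokens and equal to zero on registers. The same holds with the roles exchanged. We use four attention layers.

1. Registers attend to pixels with values $u^\iota z(u)$ and $u^\iota$. Using (11), each register then forms $E_v$.
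2. Registers attend to registers and form $o_v=\mathrm{ReLU}\big(1-\sum_{v'}\mathrm{ReLU}(E_{v'}-E_v)\big)$. This equals one at a maximizer of $E$, and it vanishes if $E_v\le\max E-1$.
3. Constant attention gives $\sum_vo_v\ge1$ and $\sum_vo_vE_v$. Their ratio $\bar E$ lies in $[\max E-1,\max E]$. Each register forms $e_v=\exp(E_v-\bar E)$. The exponent is at most one, and $\sum_ve_v\ge1$.
4. Pixels attend to registers with values $b_{S,\iota}(v)e_v$ and $e_v$. Using (11), each pixel forms $\sum_ve_v\widetilde X_v(u)$ and divides it by $\sum_ve_v$.

This computes $\phi_{\widetilde p}$ exactly. Apart from the feature networks, it uses $\ell^{O(1)}$ heads, linear operations and operations of the kind in (N2).

Suppose that $\lambda\le M$ and $\|z\|_\infty\le(nD)^3$. All quantities above are then bounded by $e^{O(\ell)}$. The computation has a bounded number of stages. Each stage is $e^{O(\ell)}$-Lipschitz in the sup norm within distance $1/2$ of its exact input. Replacing the operations by the networks in (N2), with $C$ large, changes the output by at most $1/(2nD)$.

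Stored values pass through ReLU layers as $\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$. Values on tokens of the wrong type are set to zero by $\mathrm{ReLU}(x-Rt)-\mathrm{ReLU}(-x-Rt)$, where $t$ indicates the wrong type and $R=\exp(\ell^{O(1)})$ bounds the value being gated.

The resulting transformer has depth $\ell^{O(1)}$, four attention layers, and $\widetilde{\mathcal O}(\delta^{-d/\beta}+h^{-d})$ non-zero weights bounded by $\exp(\ell^{O(1)})$. On the stated input range, its output is $\exp(\ell^{O(1)})$-Lipschitz in the weights. Rounding each weight to $\ell^{O(1)}$ bits therefore adds an error of at most $1/(2nD)$. The rounded transformer $\phi$ has the claimed penalty.

Finally, $\mathbb EZ_\lambda(u)^2\le\lambda^2+\lambda D\le2D^2$. So $\|Z_\lambda\|_\infty>(nD)^3$ has probability at most $2D^3/(nD)^6$, and on that event $\|\phi-\phi^*\|\le1$. Clipping to $[0,1]$ can only reduce the distance to $\phi^*$. Hence $\mathcal E_k(\phi)\le2\mathcal E_k(\phi_{\widetilde p})+C/n$. Together with (10) and $1/n\le h^{2\alpha}$, this proves the lemma. ∎

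## D Proofs of Technical Lemmas

### D.1 Proof of Lemma 1

Let $G_x$ be the density of $\mathcal N(\lambda x,\lambda\,\mathrm{Id})$, and let $\bar x$ be the mean of $\nu$. Then

$$G_x/G_{\bar x}=\exp\big(\langle z-\lambda\bar x,x-\bar x\rangle-\lambda\|x-\bar x\|^2/2\big).$$

As in Wu and Yang (2020), Jensen's inequality gives $\nu^\lambda\ge e^{-A/2}G_{\bar x}$. Bounding KL by $\chi^2$ gives

$$\mathrm{KL}(\mu^\lambda\|\nu^\lambda)\le e^{A/2}\int\frac{(\mu^\lambda-\nu^\lambda)^2}{G_{\bar x}}=e^{A/2}\iint e^{\lambda\langle x-\bar x,\,y-\bar x\rangle}\,(\mu-\nu)(\mathrm dx)\,(\mu-\nu)(\mathrm dy).\tag{12}$$

(a) Let $(Y,Y')$ be an independent copy of $(X,X')$. Put $\Delta=X'-X$, $\Gamma=Y'-Y$, $X_a=X+a\Delta-\bar x$ and $Y_b=Y+b\Gamma-\bar x$. The double integral in (12) equals

$$\mathbb E\int_0^1\!\!\int_0^1\partial_a\partial_b\,e^{\lambda\langle X_a,Y_b\rangle}\,\mathrm da\,\mathrm db=\mathbb E\int_0^1\!\!\int_0^1e^{\lambda\langle X_a,Y_b\rangle}\big(\lambda\langle\Delta,\Gamma\rangle+\lambda^2\langle\Delta,Y_b\rangle\langle X_a,\Gamma\rangle\big)\,\mathrm da\,\mathrm db.$$

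The integrand is at most $e^A\big(\lambda\langle|\Delta|,|\Gamma|\rangle+4A^2\lambda^2\|\Delta\|_1\|\Gamma\|_1\big)$. By independence, this has expectation $e^A(\lambda\|\pi\|^2+4A^2\lambda^2\|\pi\|_1^2)$.

(b) Fix $x_0\in\mathcal K$ and let $R=(\nu^\lambda-\mu^\lambda)/G_{x_0}$. For $x\in\mathcal K$ and $r\in\{-2,4\}$ we have $\int(G_x/G_{x_0})^rG_{x_0}\le e^{r(r-1)A/2}$. By Cauchy–Schwarz, the middle integral in (12) is at most $e^{3A/2}(\int R^4G_{x_0})^{1/2}$.

For fixed $z$, the variable $R(z)$ is an average of $n'$ centered i.i.d. terms. So

$$\mathbb ER^4\le48\,n'^{-2}\int(G_x/G_{x_0})^4\,\mu(\mathrm dx).$$

Thus $\mathbb E\int R^4G_{x_0}\le48e^{6A}/n'^2$, and Jensen's inequality completes the proof. ∎

### D.2 Proof of Lemma B.1

Condition on the first $n_1$ images, which fixes the set of candidates. Let $n_2=n-n_1\ge n/2$ and $\xi_\phi(x)=\mathcal L_k(\phi;x)-\mathcal L_k(\phi^*;x)$. Since $\phi^*$ is the posterior mean, $\mathbb E\xi_\phi(X)=\mathcal E_k(\phi)$.

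Substituting $\mathrm dB=(X-\phi^*)\,\mathrm d\lambda+\mathrm dW$ gives

$$\mathbb E[\log\Lambda_k(\phi)\mid X]=\mathbb E\Big[\int_{\mathcal I_k}\Big(\langle\phi-\phi^*,X-\phi^*\rangle-\tfrac12\|\phi-\phi^*\|^2\Big)\mathrm d\lambda\ \Big|\ X\Big]=-\xi_\phi(X).$$

By Jensen's inequality, $\mathbb Ee^{-\xi_\phi(X)/2}\le\mathbb E\sqrt{\Lambda_k(\phi)}\le e^{-H_k^2(\phi)}$. Independence and $\sum_\phi e^{-\mathrm{pen}(\phi)}\le1$ now give

$$\mathbb E\sum_\phi\exp\Big(n_2H_k^2(\phi)-\frac12\sum_{i>n_1}\xi_\phi(x_i)-\mathrm{pen}(\phi)\Big)\le1.$$

Keep only the term $\phi=\widehat\phi_k$ and apply Jensen's inequality again. By the definition (3), for every candidate $\phi$,

$$n_2\,\mathbb E\widehat H_k^2\le\mathbb E\Big[\frac12\sum_{i>n_1}\xi_{\widehat\phi_k}(x_i)+\mathrm{pen}(\widehat\phi_k)\Big]\le\frac{n_2}2\mathcal E_k(\phi)+\mathrm{pen}(\phi).\qquad∎$$

### D.3 Proof of Lemma B.2

Fix the training data and write $\Lambda_k=\Lambda_k(\widehat\phi_k)$. We regard $\bar x_k$ and $y_k$ as functionals of the path, always computed with the estimated denoisers. They lie in $[0,1]^{\mathbb U}$, which has diameter one. We may assume that $\ell$ exceeds a large constant, since otherwise $M$ is bounded and the claim is trivial.

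*Step 1: the true denoiser concentrates.* Let $1\le\lambda\le M$. By Lemma A.1, the images have a $C\lambda^{-1/2}$-net of size $C\lambda^d$. Write $Z_\lambda/\lambda=X+\lambda^{-1/2}\xi$, with $\xi$ standard Gaussian. Let $X^\circ$ and $X'$ be the net points nearest to $X$ and to $Z_\lambda/\lambda$, respectively. Then

$$\|X'-X\|^2\le\|X^\circ-X\|^2+2\lambda^{-1/2}\langle\xi,X'-X^\circ\rangle.$$

Hence $\|X'-X\|\lesssim\lambda^{-1/2}(1+G)$, where, given $X$, the variable $G$ is the largest absolute value among at most $C\lambda^d$ standard normal variables. The $L^\ell$ norm of $G$ is $O(\sqrt\ell)$.

Since $X'$ is a function of $Z_\lambda$, conditional Jensen gives

$$\big(\mathbb E\|\phi^*-X\|^\ell\big)^{1/\ell}\le2\big(\mathbb E\|X'-X\|^\ell\big)^{1/\ell}\lesssim\sqrt{\ell/\lambda}.$$

By Minkowski's and Markov's inequalities, the average of $\phi^*$ over $\mathcal I_k$ is within $C\sqrt\ell\,2^{-k/2}$ of $X$ with probability at least $1-e^{-\ell}$. For $k=1$ this is trivial.

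*Step 2: the estimated denoiser is close along true paths.* Let $V=\int_{\mathcal I_k}\|\widehat\phi_k-\phi^*\|^2\,\mathrm d\lambda$, and write $\Lambda_k=e^{S-V/2}$, where $S$ is the stochastic integral. Then

$$\sqrt{\Lambda_k}=\big(e^{3S/4-9V/32}\big)^{2/3}e^{-V/16},$$

and the bracket has mean one. Hölder's inequality gives

$$1-\widehat H_k^2\le\big(\mathbb Ee^{-3V/16}\big)^{1/3}\le1-\mathbb P(V>1)/18.$$

When $V\le1$, the averages of $\widehat\phi_k$ and $\phi^*$ over $\mathcal I_k$ differ by at most $\sqrt2\,2^{-k/2}$. Together with Step 1, this shows that the event $\Omega_k=\{\|\bar x_k-X\|\le\rho_k/3\}$ fails with probability at most $18\widehat H_k^2+1/n$.

If $\Omega_1,\dots,\Omega_k$ all hold, no projection is active up to step $k$, because $(\rho_{j-1}+\rho_j)/3<\rho_j$. If $\Omega_k$ is the first to fail and $k\ge2$, then

$$\|y_K-X\|\le\rho_{k-1}/3+\sum_{j\ge k}\rho_j\le4\rho_k.$$

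The bound $4\rho_k$ is trivial for $k=1$. Therefore

$$\mathbb E_{\mathbb P}\|y_K-X\|^\gamma\lesssim\rho_K^\gamma+\sum_k\rho_k^\gamma\big(\widehat H_k^2+1/n\big).\tag{13}$$

*Step 3: replace the drift one interval at a time.* Let $\mathbb Q_k$ have density $\prod_{j>k}\Lambda_j$ with respect to $\mathbb P$. All drifts are bounded, so Girsanov's theorem applies. Thus $\mathbb Q_0$ is the law of the sampler and $\mathbb Q_K=\mathbb P$.

The laws $\mathbb Q_{k-1}$ and $\mathbb Q_k$ agree before $\mathcal I_k$. Their total variation distance is $\frac12\mathbb E_{\mathbb P}|\Lambda_k-1|\le\sqrt2\,\widehat H_k$. Couple them maximally, conditionally on a common path before $\mathcal I_k$. The two outputs then differ with probability at most $\sqrt2\,\widehat H_k$. For $k\ge2$ they share $y_{k-1}$, so they differ by at most $2\sum_{j\ge k}\rho_j\le7\rho_k$. This bound is again trivial for $k=1$.

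Glue these $K$ couplings to the one in (13). For $\gamma\le2$ and $b_i\ge0$ we have $(\sum_{i=0}^Kb_i)^\gamma\le(K+1)\sum_ib_i^\gamma$. The lemma follows from $K+1\lesssim\ell$, $\rho_k^\gamma\le\ell^22^{-k\gamma/2}$ and $2^K>M/2$. ∎

### D.4 Proof of Lemma B.3

Let $\lambda=2^k$. Since $\widehat H_k\le1$, we may assume $\lambda^d\le c_0n/\ell$ for a small constant $c_0$. Split $[0,1]^d$ into cubes $Q$ of side $1/\lambda$, with masses $w_Q\ge\lambda^{-d}/L$. Let $n_Q$ count the first $n_1$ latent variables that fall in $Q$.

By Chernoff's bound, the event that $n_Q\ge n_1w_Q/2$ for all $Q$ fails with probability at most $\lambda^de^{-cn/\lambda^d}\le1/n$. On this event, apply (5) to $p^\lambda$ and the smoothed empirical distribution of the first $n_1$ images. The first sum is at most $2\sum_Q(w_Q-n_Q/n_1)^2/w_Q$, which has expectation $O(\lambda^d/n)$.

By Lemma A.1 and $\lambda\le M$, the images from one cube have squared diameter $O(1/\lambda)$. Conditionally on the counts, Lemma 1(b) bounds the expectation of the second sum by $C\sum_Qw_Q/n_Q\lesssim\lambda^d/n$.

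Now apply (4) and Lemma B.1 with the empirical denoiser as the candidate. Off the event, use $\widehat H_k\le1$. ∎

### D.5 Proof of Lemma B.4

We use the following smoothing theorem (Stein, 1993, Chapter XI, §3). Let $\psi\in C_c^\infty(\mathbb R^{d_0}\times\mathbb R^{d_0})$. Let $g(t,y)$ be smooth, and suppose the determinant in Assumption C is non-zero on $\{g=0\}\cap\operatorname{supp}\psi$. Then

$$\mathcal Re(t)=\int_{\{g(t,\cdot)=0\}}e(y)\,\frac{\psi(t,y)}{|\nabla_yg(t,y)|}\,\mathrm d\sigma(y),$$

with $\sigma$ the surface measure, is bounded from $L^2$ to the Sobolev space $H^{(d_0-1)/2}$. For $d_0=1$ this is a change of variables.

*Step 1: a trace bound.* Let $e_j$ be at most $N$ orthonormal functions. Place the $t$-support of $\psi$ in a torus, and split frequencies at $R=N^{1/d_0}$. The high frequencies contribute at most $CNR^{1-d_0}$ to $\sum_j\|\mathcal Re_j\|^2$. By Bessel's inequality and duality, a single frequency $\xi$ contributes at most $C(1+|\xi|)^{1-d_0}$. Summing over $|\xi|\le R$ gives

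$$\sum_j\|\mathcal Re_j\|^2\lesssim N^{1/d_0}.\tag{14}$$

*Step 2: the case $d=m=d_0$ and $\gamma=2$.* Near the point in Assumption C, write $I_t=a_-+(a_+-a_-)\mathbf 1\{g_1\ge0\}$. The determinant condition gives $\nabla_yg_1\ne0$ and, after relabeling, $\partial_{t_1}g_1\ne0$. Choose smooth cutoffs $\chi_1(t),\chi_2(y)\in[0,1]$ with small supports that equal one near this point. Put $F_t=\chi_2I_t$.

Given $V$ of dimension at most $N$, let $\Pi$ be the orthogonal projection onto $\chi_2V$. Then $\|F_t-\Pi F_t\|\le\operatorname{dist}(I_t,V)$.

For smooth $e$, differentiation gives

$$\chi_1\,\partial_{t_1}\langle F_t,e\rangle=\mathcal Re+\mathcal R'e,\qquad\psi=\chi_1\chi_2\,(a_+-a_-)\,\partial_{t_1}g_1.$$

The operator $\mathcal R'$ has a bounded, compactly supported kernel, so it is Hilbert–Schmidt. By density, the identity holds in the weak sense for every $e\in L^2$.

Let $t^\tau$ be $t$ with $\tau$ added to its first coordinate. Let $B_0$ be a small ball around the base point, and let $\tau>0$ be small. Applying (14) to an orthonormal basis of $\chi_2V$ gives

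$$\int_{B_0}\|\Pi(F_{t^\tau}-F_t)\|^2\,\mathrm dt\le C\tau^2N^{1/d_0}.$$

On the other hand, for $t\in B_0$ the edge sweeps a volume of at least $c\tau$ inside $\{\chi_2=1\}$. The two images differ by at least a constant there, so $\|F_{t^\tau}-F_t\|^2\ge c\tau$. By Pythagoras' theorem,

$$c\tau\le C\tau^2N^{1/d_0}+4\int\operatorname{dist}(I_t,V)^2\,\mathrm dt.$$

Taking $\tau$ to be a small multiple of $N^{-1/d_0}$ gives $\int\operatorname{dist}(I_t,V)^2\,\mathrm dt\ge cN^{-1/d_0}$.

*Step 3: the general case.* Write $\theta=(t,\theta'')$ and $u=(y,u'')$. By the implicit function theorem, Step 2 applies to every slice with $(\theta'',u'')$ near its value in Assumption C. The best constant for a slice is $\inf_NN^{1/d_0}\sum_{j>N}\varsigma_j^2$, where the $\varsigma_j$ are the singular values of the kernel $(t,y)\mapsto I_{(t,\theta'')}(y,u'')$. This constant is measurable in $(\theta'',u'')$ and positive on an open set.

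Restricting $V$ to a slice does not increase its dimension. Integrating over $u''$ therefore gives

$$\int\operatorname{dist}(I_{(t,\theta'')},V)^2\,\mathrm dt\ge c(\theta'')N^{-1/d_0}\quad\text{whenever }\dim V\le N,\tag{15}$$

where $c(\theta'')$ is measurable and positive on an open set.

Now let $\dim V\le n$ and fix $\theta''$. Enlarge $V$ to $V'$ by adding the pictures at an $O(n^{-1/d_0})$-net of $O(n)$ values of $t$. By Lemma A.1, $\operatorname{dist}(I_{(t,\theta'')},V')^2\le Cn^{-1/d_0}$ for all $t$. Since $\gamma\le2$,

$$\operatorname{dist}(I_{(t,\theta'')},V)^\gamma\ge\operatorname{dist}(I_{(t,\theta'')},V')^2\,\big(Cn^{-1/d_0}\big)^{\gamma/2-1}.$$

Apply (15) to $V'$ with $N=O(n)$, and integrate over $\theta''$. ∎
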